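\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem*{Problem}{Problem formulation}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\T}{\mathsf{T}}
\renewcommand{\i}{\mathbf{i}}
\renewcommand{\j}{\mathbf{j}}
\renewcommand{\k}{\mathbf{k}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{Quaternionic Coefficient Matching Beyond $mp$ Poles: Extremal Plants for Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
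\maketitle

\begin{abstract}
Over a field, static feedback with $m$ inputs and $p$ outputs can assign arbitrary poles only to plants of order at most $mp$. We show that this limit fails over the quaternions and determine asymptotically what replaces it. For $m\ge p$, the largest order of a plant that can be given every right spectrum, with bounded gains for bounded spectra, is $2mp-m-O(p)$. Without the condition on the gains, the order is still at most $2mp$. If only real target polynomials are required, as in the quaternionic Ackermann formula, the largest order is $(4-o(1))mp$ as $\min(m,p)\to\infty$. The plants constructed are nongeneric, and their gains are found by coefficient matching. Two explicit examples are included.
\end{abstract}

\section{Introduction}

A quaternion has four real coordinates, but a quaternionic pole has only two, because right eigenvalues are defined up to similarity \cite{Rodman2014}. A real pole has one. A quaternionic gain therefore has more parameters than pole placement appears to need. The question of this note is whether the surplus can be spent on additional poles.

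Sebek \cite{Sebek2026} extended two classical state-feedback designs to controllable single-input systems over $\HH$. Coefficient matching in companion form assigns every right spectrum, and an Ackermann formula assigns the spectra of \emph{real} target polynomials. Both use $n$ quaternionic gains for $n$ poles. Output feedback is listed there as future work. Related papers treat observers \cite{SebekObserver} and dynamic controllers given by polynomial equations \cite{SebekPolynomial}.

Over $\RR$ and $\CC$, one gain per pole is the limit. A plant of order $n$ with $m$ inputs and $p$ outputs can be pole assignable only if $n\le mp$, however specially it is chosen \cite{RosenthalSottile1998}. For generic plants, $n\le mp$ suffices over $\CC$ \cite{BrockettByrnes1981} and $n<mp$ suffices over $\RR$ \cite{Wang1992}. Structured plants whose closed-loop coefficients depend linearly on the gain have also been studied; see \cite{ZaitsevKim2025} and its references. The closest mechanism to ours is the complex skew-symmetric feedback of Hillar and Sottile \cite{HillarSottile}. Hermitian quaternionic gains are a real form of it, with $2m^2-m$ real parameters. We know of no earlier pole-assignable quaternionic plant with $n>mp$.

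The contribution of this note is to find how far coefficient matching extends. Let $N(m,p)$ be the largest order of a plant that can be given every right spectrum, with bounded gains for bounded spectra. We prove that
\begin{equation}\label{Eq:main1}
2mp-m-40p\le N(m,p)\le 2mp-m,\qquad m\ge p,
\end{equation}
and that $40p$ can be replaced by $4(p-1)$ when $m\ge4p-2$. Thus one gain per pole is optimal for a single input or output, while many inputs and outputs allow almost two poles per gain. Next, let $N_\RR(m,p)$ be the largest order when only real target polynomials are required. We prove that
\begin{equation}\label{Eq:main2}
N_\RR(m,p)=(4-o(1))\,mp,\qquad \min(m,p)\to\infty .
\end{equation}
In \cite{Sebek2026}, the restriction to real targets is a limitation of one formula. For output feedback it belongs to the problem itself, and it changes the largest order by a factor of two.

Sections~II and~III fix the notation and the problem, and Section~IV sets up coefficient matching. Sections~V and~VI prove the two sides of \eqref{Eq:main1}, Section~VII proves \eqref{Eq:main2}, and Section~VIII concludes.

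\section{Quaternions and Matrices}

\paragraph*{Quaternions}
We write $\HH=\CC\oplus\CC\j$, where $\j z=\bar z\j$ for $z\in\CC$. The purely imaginary quaternions form $\Im\HH$. On matrices, $\Re$ and $\Im$ act entrywise, and $M^*$ is the conjugate transpose. Columns form right $\HH$-modules. For compatible matrices, $\Re\tr(MM')=\Re\tr(M'M)$.

\paragraph*{Polynomials}
The indeterminate $\lambda$ commutes with all coefficients, and conjugation acts on the coefficients only. We write $\FF[\lambda]_{<\nu}$ for the polynomials over $\FF$ of degree less than $\nu$. The degree of a vector is the largest degree of its entries.

\paragraph*{Poles}
The complex adjoint of $M=M_1+M_2\j$ is
\[
\widehat M=\begin{bmatrix}M_1&M_2\\-\bar M_2&\bar M_1\end{bmatrix}.
\]
The map $M\mapsto\widehat M$ is real-linear and multiplicative. For $M\in\HH^{n\times n}$,
\[
\chi_M(\lambda):=\det(\lambda I-\widehat M)=\prod_{i=1}^n(\lambda-\lambda_i)(\lambda-\bar\lambda_i).
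\]
Here $\lambda_1,\dots,\lambda_n$, taken in the closed upper half-plane, represent the right-eigenvalue classes of $M$ with multiplicity \cite{Rodman2014,Zhang1997}. We call them the \emph{poles} of $M$.

\paragraph*{Semialgebraic sets}
We use three facts about a nonempty semialgebraic set $S$ \cite[Ch.~2]{BCR1998}. Its dimension is the largest dimension of a smooth manifold contained in it. Semialgebraic maps do not increase dimension. Finally, $\dim(\overline S\setminus S)<\dim S$, and hence $\dim\overline S=\dim S$.

\section{Control Problem: Output-Feedback Pole Placement}

A \emph{plant} of order $n$ is a system
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
with $A\in\HH^{n\times n}$, $B\in\HH^{n\times m}$, and $C\in\HH^{p\times n}$. The feedback $u=-Ky$, $K\in\HH^{m\times p}$, gives the closed-loop matrix $A_K:=A-BKC$.

Let $a_d\in\CC[\lambda]$ be monic of degree $n$. We say that $K$ \emph{assigns} $a_d$ if $\chi_{A_K}=a_d\bar a_d$. This means that the closed-loop classes are those of the zeros of $a_d$, with multiplicity. Every right spectrum is described by such a target $a_d$.

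\begin{Def}[\emph{Assignability}]
A plant is \emph{pole assignable} if every complex target can be assigned. It is \emph{boundedly pole assignable} if, in addition, each bounded set of targets can be assigned by a bounded set of gains. It is \emph{centrally assignable} if every real target can be assigned.
\end{Def}

Any design formula that is continuous in the target gives bounded assignability. Central assignability is what the Ackermann formula of \cite{Sebek2026} provides. It allows any choice of real poles, and in particular stabilization with any decay rate.

\begin{Problem}[\emph{Largest assignable order}]
For given $m$ and $p$, find the largest order $N(m,p)$ of a boundedly pole-assignable plant and the largest order $N_\RR(m,p)$ of a centrally assignable plant.
\end{Problem}

Passing to $(A^*,C^*,B^*)$ shows that both numbers are symmetric in $m$ and $p$. The map $K\mapsto\chi_{A_K}$ is polynomial on $\RR^{4mp}$. The products $a_d\bar a_d$ form a set of dimension $2n$ for complex targets, and of dimension $n$ for real ones. Therefore
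\begin{equation}\label{Eq:count}
\begin{aligned}
n&\le2mp&&\text{for pole-assignable plants},\\
n&\le4mp&&\text{for centrally assignable plants}.
\end{aligned}
\end{equation}

\begin{Rem}
Plants with $n>mp$ that have either property are exceptional. The matrices with poles $-1,\dots,-n$ form a similarity orbit of real dimension $4n^2-4n$. For fixed $B$ and $C$, the matrices $A$ from which feedback reaches this orbit thus have codimension at least $4(n-mp)$.
\end{Rem}

\section{Coefficient Matching by Output Feedback}

Our plants are built from chains of integrators, so that the closed-loop coefficients are real-linear in the gain.

\begin{Def}[\emph{Design}]
Let $\FF$ be $\RR$ or $\CC$. An \emph{$\FF$-design of type $(m,p,r,\nu)$} is a pair $b\in\HH[\lambda]^{r\times m}$, $c\in\HH[\lambda]^{p\times r}$ with two properties.
\begin{enumerate}
\item The $i$th row $b_i$ of $b$ and the $i$th column $c_i$ of $c$ satisfy $\deg b_i+\deg c_i<\nu$ for each $i$.
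\item Every diagonal matrix with entries in $\FF[\lambda]_{<\nu}$ equals $bKc$ for some $K\in\HH^{m\times p}$.
\end{enumerate}
\end{Def}

For $b=1$ and $c=[1,\lambda,\dots,\lambda^{n-1}]^\T$, this is the coefficient matching of \cite{Sebek2026}, applied to one chain of integrators. Adding zero inputs or outputs preserves a design.

\begin{Lem}[\emph{From designs to plants}]\label{Lem:plant}
A design of type $(m,p,r,\nu)$ yields a plant of order $r\nu$ with $m$ inputs and $p$ outputs. If $\FF=\CC$ and $r=1$, the plant is boundedly pole assignable, with a gain that is real-affine in $a_d$. If $\FF=\RR$, and $r=1$ or $\nu$ is even, it is centrally assignable.
\end{Lem}

\begin{proof}
For each $i$, take the state space $\HH[\lambda]_{<\nu}$. Let $A_i$ be multiplication by $\lambda$ modulo $\lambda^\nu$, let $B_iu=b_iu$, and let $C_ix$ be the coefficient of $\lambda^{\nu-1}$ in $c_ix$. Then $C_iA_i^kB_i$ is the coefficient of $\lambda^{\nu-1-k}$ in $c_ib_i$, so the transfer matrix is $\lambda^{-\nu}c_ib_i$. The parallel connection of these $r$ systems has a nilpotent state matrix and transfer matrix $\lambda^{-\nu}cb$. Using $\det(I+MM')=\det(I+M'M)$ over $\CC$, we get
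\[
\chi_{A_K}=\lambda^{2r\nu}\det\bigl(I+\lambda^{-\nu}\widehat K\,\widehat c\,\widehat b\bigr)
=\det\bigl(\lambda^\nu I+\widehat{bKc}\bigr).
\]
Given monic $a_1,\dots,a_r\in\FF[\lambda]$ of degree $\nu$, choose $K$ with $\lambda^\nu I+bKc=\operatorname{diag}(a_1,\dots,a_r)$. This gain assigns $a_1\cdots a_r$. It can be chosen affinely in the $a_i$, since $K\mapsto bKc$ is real-linear. For even $\nu$, every monic real polynomial of degree $r\nu$ is such a product of real factors.
\end{proof}

\begin{Lem}[\emph{Enlarging a design}]\label{Lem:product}
An $\FF$-design of type $(m,p,r,\nu)$ yields one of type $(k_1m,k_2p,r,k_1k_2\nu)$ for all positive integers $k_1,k_2$.
\end{Lem}

\begin{proof}
Place the matrices $\lambda^{i\nu}b$, $0\le i<k_1$, side by side, and stack the matrices $\lambda^{jk_1\nu}c$, $0\le j<k_2$. The degree condition holds. The block $K_{ij}$ of the gain contributes $\lambda^{(i+jk_1)\nu}bK_{ij}c$, so the $k_1k_2$ consecutive groups of $\nu$ coefficients can be matched separately.
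\end{proof}

\begin{Ex}[\emph{Real targets of degree five with four gains}]\label{Ex:five}
Let
\[
c=\begin{bmatrix}1+\i\lambda\\ \lambda+\j\lambda^2\end{bmatrix},\qquad b=c^*,\qquad
K=\begin{bmatrix}d_0&\kappa\\ \bar\kappa&d_4\end{bmatrix},
\]
where $d_0,\dots,d_4\in\RR$ and $2\kappa=d_1+(d_2-d_0-d_4)\i-d_3\k$. Then
\begin{align*}
bKc&=d_0(1+\lambda^2)+d_4(\lambda^2+\lambda^4)\\
&\quad+2\Re\bigl(\kappa(\lambda+(\j-\i)\lambda^2+\k\lambda^3)\bigr)
=\textstyle\sum_{i=0}^4d_i\lambda^i .
\end{align*}
This gives a centrally assignable plant with $m=p=2$ and $n=5$. The gain is Hermitian, in the spirit of \cite{HillarSottile}. Hermitian gains alone cannot pass the order $2m^2-m$.
\end{Ex}

\section{Arbitrary Right Spectra: Construction}

The idea is to pack two complex signals into each quaternionic output. A quaternionic gain can combine the two freely, at the price of an unwanted term in $\CC[\lambda]\j$. We confine these terms to a space of dimension $O(m+p)$, where they are cheap to cancel.

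\begin{The}[\emph{Almost two poles per gain}]\label{Th:lower}
Let $m\ge p\ge1$.
\begin{enumerate}
\item If $m\ge4p-2$, then $N(m,p)\ge(2p-1)(m-2)+2$.
\item In all cases, $N(m,p)\ge2mp-m-40p$.
\end{enumerate}
The plants that give these bounds admit a gain that is real-affine in the coefficients of the target.
\end{The}

The proof uses an elementary case of the smoothing of trees of rational curves, a standard technique in algebraic geometry \cite{Kollar1996}. The degree of a rational function is the larger of the degrees of its numerator and denominator.

\begin{Lem}[\emph{Following a tree of lines}]\label{Lem:tree}
Let $L_0,L_1,\dots,L_s$ be lines in $\CC^3$, each after $L_0$ meeting an earlier one. Suppose that $L_0$ is parallel to the third axis, $s_1$ of the others to the first axis, and the remaining $s_2$ to the second. Let $Z$ be a finite subset of their union and let $\varepsilon>0$. Then there are rational functions $z$ and $w$, of degrees at most $s_1$ and $s_2$, such that the curve $\gamma(\lambda)=(z(\lambda),w(\lambda),\lambda)$ passes within $\varepsilon$ of each point of $Z$.
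\end{Lem}

\begin{proof}
For $s=0$, take constants. Suppose that $L_s$ is parallel to the first axis and meets an earlier line at $P$; the other case is symmetric. By induction, choose $\gamma$ with $\gamma(\lambda_0)$ close to $P$ that also passes close to the points of $Z$ on the earlier lines. By continuity, we may assume that it does the latter at parameter values other than $\lambda_0$.

Replace $z$ by $z+\delta/(\lambda-\lambda_0)$, which raises its degree by at most one. As $\delta\to0$, the new curve converges to $\gamma$ at those parameter values. For each $\tau\ne0$, its value at $\lambda_0+\delta/\tau$ converges to $\gamma(\lambda_0)+(\tau,0,0)$. So for small $\delta\ne0$ it also passes close to the remaining points of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:lower}]
Assume first that $m\ge4p-2$, and put
\[
q=2p-1,\qquad k=m-q\ge q,\qquad n=q(m-2)+2 .
\]
We construct a $\CC$-design of type $(m,p,1,n)$.

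\noindent\emph{Step 1: The family of designs.}
Let $\alpha,\beta$ be complex polynomials of degree at most $q$, with $\beta\ne0$, and set $z=\alpha/\beta$ and $w=\bar\alpha/\bar\beta$. Let $f_l,g_l$, $1\le l\le p$, be complex polynomials of degree less than $q$. Define the row $b$ and the entries $c^{(l)}$ of the column $c$ by
\begin{align}
b&=\beta^{k-1}\bigl[1,z,\dots,z^{k-1},\ \lambda,\lambda z,\dots,\lambda z^{q-1}\bigr],\label{Eq:b}\\
c^{(l)}&=\bar\beta^{\,q-1}f_l(w)+\beta^{q-1}g_l(z)\,\j .\label{Eq:c}
\end{align}
These are polynomials in $\lambda$, and
\[
\deg b+\deg c\le q(k-1)+1+q(q-1)=n-1 .
\]
The product $\j c^{(l)}$ again has the form \eqref{Eq:c}, with $f_l,g_l$ replaced by
\begin{equation}\label{Eq:partner}
f_{p+l}:=-\bar g_l,\qquad g_{p+l}:=\bar f_l .
\end{equation}
Write $K=K_1+K_2\j$. The $2p=q+1$ entries of $bK_1$ and $bK_2$ are $\beta^{k-1}(u_l(z)+\lambda v_l(z))$, where $u_l$ and $v_l$ are arbitrary complex polynomials of degrees less than $k$ and $q$. Hence
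\begin{equation}\label{Eq:split}
bKc=F+\beta^{m-2}\bigl(U(z)+\lambda V(z)\bigr)\j ,
\end{equation}
where, with sums over $1\le l\le q+1$,
\begin{gather*}
U=\sum u_lg_l,\quad V=\sum v_lg_l,\quad F=\beta^{k-1}\bar\beta^{\,q-1}\Phi(z,w,\lambda),\\
\Phi(\zeta_1,\zeta_2,\zeta_3)=\sum\bigl(u_l(\zeta_1)+\zeta_3v_l(\zeta_1)\bigr)f_l(\zeta_2).
\end{gather*}
The polynomials $F,U,V$ have degrees less than $n$, $m-1$, and $2q-1$. Since
\[
n+(m-1)+(2q-1)=(q+1)m,
\]
the complex-linear map $\Psi:(u,v)\mapsto(F,U,V)$ acts between spaces of equal dimension. If $\Psi$ is invertible, we can prescribe $F$ and take $U=V=0$. By \eqref{Eq:split}, $(b,c)$ is then the required design.

\noindent\emph{Step 2: Treating conjugates as independent.}
Let $\omega$ list the coefficients of $\alpha,\beta,f_1,\dots,f_p,g_1,\dots,g_p$. Then $\det\Psi=D(\omega,\bar\omega)$ for a polynomial $D$. If $D(\omega,\omega')$ is not the zero polynomial, then $D(\omega,\bar\omega)\ne0$ for almost every $\omega$.

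It is therefore enough to make $\Psi$ injective for one choice of data in which the conjugation constraints are dropped. In such a choice, $z$ and $w$ are unrelated rational functions of degree at most $q$, and all $q+1$ pairs $(f_l,g_l)$ are free of \eqref{Eq:partner}.

Let $f_1,\dots,f_q$ be the Lagrange basis for the nodes $1,\dots,q$, and take
\[
f_{q+1}=0,\quad g_l=f_l\ \ (l<q),\quad g_q=-1,\quad g_{q+1}=f_q .
\]
Let $\mathcal R$ be the space of all $(u,v)$ with $U=V=0$. Evaluating $U$ and $V$ at the nodes shows that on $\mathcal R$
\begin{equation}\label{Eq:nodes}
u_l(l)=u_q(l),\quad v_l(l)=v_q(l),\qquad 1\le l<q .
\end{equation}
Also, $\Phi(\zeta_1,l,\zeta_3)=u_l(\zeta_1)+\zeta_3v_l(\zeta_1)$ for $1\le l\le q$.

\noindent\emph{Step 3: A tree that determines $(u,v)$.}
Let $*$ denote a free coordinate, and let $\Gamma\subset\CC^3$ be the union of the lines
\begin{gather*}
(0,q,*),\qquad(0,*,0),\qquad(*,l,0)\ \ (1\le l<q),\\
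(*,q,1),\qquad(-i,*,1)\ \ (1\le i<q).
\end{gather*}
In this order they satisfy Lemma~\ref{Lem:tree}, with $s_1=s_2=q$. Suppose that $(u,v)\in\mathcal R$ and that $\Phi$ vanishes on $\Gamma$.

The lines $(*,l,0)$ give $u_l=0$ for $l<q$. By \eqref{Eq:nodes}, $u_q$ vanishes at $1,\dots,q-1$. It also vanishes at $0$, because $(0,q,0)\in\Gamma$. The line $(*,q,1)$ gives $u_q=-v_q$, which has degree less than $q$. Hence $u_q=v_q=0$.

For $l<q$, \eqref{Eq:nodes} now gives $v_l(l)=0$, and the lines $(-i,*,1)$ give $v_l(-i)=0$ for $1\le i<q$. So $v_l$ has $q$ zeros and vanishes. Finally, $U=V=0$ forces $u_{q+1}=v_{q+1}=0$.

Thus evaluation of $\Phi$ on $\Gamma$ is injective on $\mathcal R$. Since $\mathcal R$ is finite-dimensional, evaluation on some finite set $Z\subset\Gamma$ is injective, and it stays so when the points of $Z$ are moved slightly. Choose $z$ and $w$ by Lemma~\ref{Lem:tree}. Then $(u,v)\in\mathcal R$ and $F=0$ imply $(u,v)=0$, so $\Psi$ is injective. With Lemma~\ref{Lem:plant}, this proves part~1.

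\noindent\emph{Step 4: The remaining range.}
Part~1 implies part~2 for $m\ge4p-2$, so let $p\le m<4p-2$. For $p\le3$ the claimed bound is negative. Otherwise put $p_0=\lfloor p/4\rfloor$, so that $m\ge4p_0$. Take the design just constructed for $(m,p_0)$ and apply Lemma~\ref{Lem:product} with $k_1=1$ and $k_2=4$. The result has at most $p$ outputs, and its order is
\[
(8p_0-4)(m-2)+8\ge(2p-10)(m-2)\ge2mp-m-40p ,
\]
where the last step uses $m<4p$.
\end{proof}

\begin{Ex}[\emph{Fourteen arbitrary poles with twelve gains}]
Let $m=6$ and $p=2$. Put $\mu=\lambda+\i$, $\alpha=\mu^3+2\bar\mu^3$, $\beta=\mu\bar\mu^2$, and
\[
b=[\beta^2,\alpha\beta,\alpha^2,\lambda\beta^2,\lambda\alpha\beta,\lambda\alpha^2],\qquad
c=\begin{bmatrix}\bar\alpha\bar\beta\\ \bar\beta^2+\alpha^2\j\end{bmatrix}.
\]
The four pairs $(f_l(w),g_l(z))$ are $(w,0)$, $(1,z^2)$, $(0,z)$, and $(-w^2,1)$. The third cancels the terms $z,z^2,z^3$ in $U$, and likewise in $V$. Write $\langle\cdot\rangle$ for the complex span and put $t=\mu/\bar\mu$. Then the range of $K\mapsto bKc$ contains $\mu^6\bar\mu^7\langle1,t\rangle R$, where
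\[
R=\langle1,z,w\rangle\langle1,zw\rangle+\langle z^2w^2\rangle .
\]
Here $z=t^2+2t^{-1}$, $w=t^{-2}+2t$, and $zw=5+2(t^3+t^{-3})$. Since $tz=t^3+2$ and $tw=t^{-1}+2t^2$, we have
\[
\langle1,t\rangle\langle1,z,w\rangle=\langle t^{-2},\dots,t^3\rangle .
\]
Multiplying by $\langle1,zw\rangle$ gives $\langle t^{-5},\dots,t^6\rangle$. The elements $z^2w^2$ and $tz^2w^2$ then add $t^{-6}$ and $t^7$. The polynomials $\mu^6\bar\mu^7t^i$, $-6\le i\le7$, form a basis of $\CC[\lambda]_{<14}$. So the resulting plant of order $14$ can be given every right spectrum.
\end{Ex}

\section{Arbitrary Right Spectra: The Obstruction}

The construction falls short of the count \eqref{Eq:count} by about $\max(m,p)$. We now show that this loss is forced when the gains are bounded. Making a pole real removes one parameter from the target. We show that each such step also removes at least one parameter from the gain, and that $m$ of the steps remove at least three.

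\begin{The}[\emph{Upper bound on the order}]\label{Th:upper}
Every boundedly pole-assignable plant satisfies $n\le2mp-\max(m,p)$.
\end{The}

\begin{proof}
By symmetry, it suffices to prove $n\le(2p-1)m$ for all $m$ and $p$. Deleting right-dependent columns of $B$ preserves bounded assignability, so assume that $B$ is injective.

\noindent\emph{Step 1: Separated poles.}
Let $\Omega$ be the set of gains for which $A_K$ has exactly one pole $x_i+\i y_i$ in each disc $|\lambda-i|<\frac12$, $i=1,\dots,n$. It is open and semialgebraic. The functions $x_i$ and $y_i^2$ are real-analytic on $\Omega$. So is the spectral projector $\Pi_i(K)\in\HH^{n\times n}$ of the $i$th disc, which has rank one. If $y_i=0$, then $\Pi_i=v_iw_i$ for a column $v_i$ and a row $w_i$ with
\[
A_Kv_i=v_ix_i,\qquad w_iA_K=x_iw_i,\qquad w_iv_i=1 .
\]
At such a gain the following hold.

(P1) $Cv_i\ne0$. Otherwise $x_i$ would be a pole for every gain.

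(P2) If $w_iBX=0$ and $K+X\in\Omega$, then the $i$th pole of $A_{K+X}$ is still $x_i$, with the same row $w_i$.

(P3) If $X$ is the velocity at $K$ of a smooth curve $K(t)$ along which $y_i=0$, then $w_iBXCv_i$ is real. To see this, put $v(t)=\Pi_i(K(t))v_i$. Differentiating $A_{K(t)}v(t)=v(t)x_i(t)$ and multiplying by $w_i$ gives $-w_iBXCv_i=\dot x_i$.

\noindent\emph{Step 2: The induction.}
Let $G_e$ be the compact manifold of $e$-dimensional right subspaces $E\subset\HH^m$. We identify $E$ with its orthogonal projector $P_E$. For $0\le k\le n$, call a semialgebraic set $\Sigma\subset\Omega\times G_e$ \emph{$k$-admissible} if the following hold.
\begin{enumerate}
\item[(a)] Each $(K,E)\in\Sigma$ has $y_i=0$ and $\Pi_iBE=0$ for $i\le k$.
\item[(b)] If $(K,E)\in\Sigma$, the columns of $X$ lie in $E$, and the segment $[K,K+X]$ lies in $\Omega$, then $(K+X,E)\in\Sigma$.
\item[(c)] $\dim\Sigma\le4mp-k-2(m-e)$.
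\end{enumerate}
Let $\mathcal T_k$ be the set of pole lists with $|x_i-i|\le\frac14$ for all $i$, with $y_i=0$ for $i\le k$, and with $0<y_i\le\frac14$ for $i>k$. By hypothesis, there is $\rho$ such that each list in $\mathcal T_0$ is assigned by a gain with $\|K\|\le\rho$.

We claim that for each $k$ there are finitely many $k$-admissible sets with the following property: each list in $\mathcal T_k$ is assigned by a gain $K$ with $\|K\|\le\rho$ such that some pair $(K,E)$ lies in one of the sets. For $k=0$, take $\Omega\times\{\HH^m\}$.

Assume the claim for $k-1$, and let $\Sigma\subset\Omega\times G_e$ be one of its sets. Let $\Sigma^+=\Sigma\cap\{y_k>0\}$, and let $\Sigma'$ be the closure of $\Sigma^+$ in $\Omega\times G_e$. By continuity, $\Sigma'$ satisfies (a) for $i<k$.

The set $\Sigma'$ also satisfies (b). Indeed, let $(K_\nu,E_\nu)\to(K,E)$ with $(K_\nu,E_\nu)\in\Sigma^+$, let $X$ be as in (b), and put $X_\nu=P_{E_\nu}X$. For large $\nu$, the segment $[K_\nu,K_\nu+X_\nu]$ lies in $\Omega$. On it, $y_k^2$ is analytic and not identically zero. So there are $t_\nu\to1$ with $(K_\nu+t_\nu X_\nu,E_\nu)\in\Sigma^+$, and these pairs converge to $(K+X,E)$.

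Split $\Sigma'\cap\{y_k=0\}$ into the part $\Delta_0$ where $w_kBE=0$ and the part $\Delta_1$ where $w_kBE\ne0$. Since $\Delta_0\subset\Sigma'\setminus\Sigma^+$, we have $\dim\Delta_0\le\dim\Sigma-1$. With (P2), this shows that $\Delta_0$ is $k$-admissible.

\noindent\emph{Step 3: The part $\Delta_1$ loses three dimensions.}
Suppose that $\Delta_1$ is nonempty. Take a smooth manifold $\mathcal M\subset\Delta_1$ of full dimension and a point $(K_0,E_0)\in\mathcal M$. At this point choose $u\in E_0$ with $w_kBu=1$ and, by (P1), a row $\gamma$ with $\gamma Cv_k=1$. By (b), the map
\[
(K,E,\tau)\longmapsto(K+P_Eu\,\tau\gamma,\;E)
\]
sends a neighborhood of $(K_0,E_0,0)$ in $\mathcal M\times\Im\HH$ into $\Sigma'$. Its differential at that point is
\[
(X,\dot E,\dot\tau)\longmapsto(X+u\dot\tau\gamma,\;\dot E).
\]
If $X+u\dot\tau\gamma=0$, then $w_kBXCv_k+\dot\tau=0$. The first term is real by (P3) and the second is imaginary, so $\dot\tau=0$ and $X=0$. The map is thus an immersion there, and $\dim\Delta_1\le\dim\Sigma-3$. Define
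\[
\Delta_1'=\{(K,E\cap\ker w_kB):(K,E)\in\Delta_1\}\subset\Omega\times G_{e-1}.
\]
This set satisfies (a). It satisfies (b) by (P2) and by (b) for $\Sigma'$. It satisfies (c) because
\[
\dim\Delta_1'\le\dim\Sigma-3\le4mp-k-2(m-e+1).
\]
Hence $\Delta_1'$ is $k$-admissible.

\noindent\emph{Step 4: Completing the induction.}
A list in $\mathcal T_k$ is a limit of lists in $\mathcal T_{k-1}$. Along a subsequence, their pairs $(K_\nu,E_\nu)$ lie in a single set $\Sigma^+$. Since $\|K_\nu\|\le\rho$, we may assume that these pairs converge. The limit gain assigns the given list and lies in $\Omega$. The limit pair therefore lies in $\Delta_0$ or $\Delta_1$, which proves the claim for $k$.

Now let $k=n$. Since $\sum_i\Pi_i=I$, condition (a) gives $BE=0$. So every nonempty $n$-admissible set has $e=0$, and its dimension is at most $4mp-n-2m$. The images of these finitely many sets under $(x_1,\dots,x_n)$ cover an $n$-dimensional cube. Hence $n\le4mp-n-2m$.
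\end{proof}

\begin{Rem}
Theorems~\ref{Th:lower} and~\ref{Th:upper} give \eqref{Eq:main1}. In particular, $N(1,p)=p$, which is the order reached in \cite{Sebek2026}. For $m\ge6$ we get $3m-4\le N(m,2)\le3m$. For each fixed $p$, the number of poles per gain tends to $2-1/p$ as $m\to\infty$.
\end{Rem}

\section{Real Target Polynomials}

For a real target, all three imaginary parts of $bKc$ must be cancelled. We show that this can be done with a vanishing fraction of the gain parameters.

\begin{The}[\emph{Almost four real poles per gain}]\label{Th:real}
For every $\varepsilon>0$ there is $m_0$ such that
\[
(4-\varepsilon)mp\le N_\RR(m,p)\le4mp\qquad\text{for all }m,p\ge m_0 .
\]
\end{The}

We first solve a problem about constant matrices. Let $\mathcal P$ be a set of pairs $(\xi,\eta)$, with columns $\xi\in\HH^s$ and rows $\eta\in\HH^{1\times s}$. Define the real subspaces
\begin{align*}
T(\mathcal P)&=\operatorname{span}_\RR\{\xi h\eta:(\xi,\eta)\in\mathcal P,\ h\in\HH\},\\
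S(\mathcal P)&=\operatorname{span}_\RR\{\xi h\eta:(\xi,\eta)\in\mathcal P,\ h\in\Im\HH\}.
\end{align*}
Requiring all the products $\eta K\xi$ to be real imposes $\dim S(\mathcal P)$ conditions on $K$.

\begin{Lem}[\emph{Few imaginary conditions}]\label{Lem:ratio}
For every $\rho>0$ there are $s$ and $\mathcal P$ with $\dim T(\mathcal P)\ge\rho\dim S(\mathcal P)>0$.
\end{Lem}

\begin{proof}
\emph{Step 1: More sums than differences.}
The set $\{0,2,3,4,7,11,12,14\}$, attributed to Conway \cite{Nathanson2007}, has $26$ sums and $25$ differences. The sums are $0,\dots,28$ without $1,20,27$, and the differences are $-14,\dots,14$ without $\pm6,\pm13$. Let $\mathcal A$ consist of the integers with $g$ digits in base $29$, all taken from this set. Then $|\mathcal A+\mathcal A|=26^g$ and $|\mathcal A-\mathcal A|=25^g$.

Put $s_0=2|\mathcal A|$. For $\zeta=\exp(\i\phi)$, let $x(\phi)\in\HH^{s_0}$ have the entries $\zeta^ae$, where $a\in\mathcal A$ and $e\in\{1,\j\}$. Let $S_0$ be the real span of the matrices $\Re(xhx^*)$, over all $\phi$ and all $h\in\Im\HH$. Let $T_0$ be the real span of the matrices $\Im(xx^*)$.

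The entries of $\Re(xhx^*)$ are $\Re(eh\bar e'\zeta^{a-a'})$. For fixed $h$, this matrix is a real trigonometric polynomial in $\phi$ with frequencies in $\mathcal A-\mathcal A$. Hence $\dim S_0\le3\cdot25^g$.

On the other hand, $\Im(xx^*)$ has the entries $\zeta^a\j\zeta^{-a'}=\zeta^{a+a'}\j$. The functions $\cos(l\phi)$, $l\in\mathcal A+\mathcal A$, are linearly independent. Hence $\dim T_0\ge26^g$.

\noindent\emph{Step 2: Sharing the remaining conditions.}
Let $\Sym$ and $\Skew$ be the real symmetric and skew-symmetric matrices of size $s_0$, and put $t=\dim\Sym$. All tensor products are over $\RR$. For imaginary $h$, the matrix $xhx^*$ is skew-Hermitian, so it lies in $(\Im\HH\otimes\Sym)\oplus S_0$. The matrix $xx^*$ is Hermitian, so its real part lies in $\Sym$, and $T_0\subset\Im\HH\otimes\Skew$.

Let $s=s_0^t$. Let $\mathcal P$ consist of the pairs $(\xi,\xi^*)$ in which $\xi$ is a Kronecker product of $t$ vectors, one of the form $x(\phi)$ and the others real. Then $\xi h\xi^*$ has $xhx^*$ in one factor and matrices $yy^\T$ in the others. The latter span $\Sym$.

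The space $S(\mathcal P)$ lies in the sum of $\Im\HH\otimes\Sym^{\otimes t}$ and $t$ further spaces, each with $S_0$ in one factor and $\Sym$ in the others. Thus
\[
\dim S(\mathcal P)\le3t^t+t\cdot t^{t-1}\dim S_0 .
\]
Modulo $\HH\otimes\Sym^{\otimes t}$, the matrices $\xi\xi^*$ span $t$ spaces, each with $T_0$ in one factor and $\Sym$ in the others. These spaces are independent, because their skew-symmetric factors are in different positions. So $\dim T(\mathcal P)\ge t^t\dim T_0$. The ratio of the two dimensions is at least $26^g/(3+3\cdot25^g)$, which is unbounded.
\end{proof}

\begin{Lem}[\emph{Biorthogonal system}]\label{Lem:biorth}
For every $\delta\in(0,\frac12)$ there are integers $s$ and $r\ge4(1-2\delta)s^2$, columns $\xi_i\in\HH^s$, rows $\eta_i\in\HH^{1\times s}$, and matrices $K_i\in\HH^{s\times s}$, $1\le i\le r$, such that
\begin{equation}\label{Eq:biorth}
\eta_iK_i\xi_i=1,\qquad\eta_iK_l\xi_i=0\quad(l\ne i).
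\end{equation}
\end{Lem}

\begin{proof}
Take $\mathcal P$ from Lemma~\ref{Lem:ratio} with $\rho=(1+\ln(1/\delta))/\delta$. Put $D=4s^2$ and $\tau=\dim T(\mathcal P)$. For quaternionic unitary matrices $Q_1,Q_2$, the \emph{translate} $\{(Q_1\xi,\eta Q_2):(\xi,\eta)\in\mathcal P\}$ has the spaces $Q_1T(\mathcal P)Q_2$ and $Q_1S(\mathcal P)Q_2$.

Give $\HH^{s\times s}$ the real inner product $\Re\tr(X^*X')$. The maps $X\mapsto Q_1XQ_2$ are orthogonal. They act irreducibly, because the unitary matrices span the simple algebra $\HH^{s\times s}$. So the orthogonal projector $P$ onto $Q_1T(\mathcal P)Q_2$ has Haar average $(\tau/D)I$.

Let $W$ be any real subspace, with orthogonal projector $P_W$. Some translate satisfies
\[
\operatorname{rank}(PP_W)\ge\tr(P_WPP_W)\ge(\tau/D)\dim W ,
\]
and therefore $\dim(W\cap\ker P)\le(1-\tau/D)\dim W$. Apply this $J=\lceil(D/\tau)\ln(1/\delta)\rceil$ times, each time with $W$ the orthogonal complement of the translates of $T(\mathcal P)$ chosen so far. The union $\mathcal P'$ of the $J$ translates satisfies
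\[
\dim T(\mathcal P')\ge(1-\delta)D,\qquad\dim S(\mathcal P')\le J\tau/\rho\le\delta D .
\]
The space $T(\mathcal P')$ is spanned by $S(\mathcal P')$ and the products $\xi\eta$. Hence there are $r\ge(1-2\delta)D$ pairs in $\mathcal P'$ whose products $\xi_i\eta_i$ are independent modulo $S(\mathcal P')$.

Choose $K_l$ so that the functional $X\mapsto\Re\tr(K_lX)$ vanishes on $S(\mathcal P')$, equals $1$ at $\xi_l\eta_l$, and vanishes at the other $\xi_i\eta_i$. Since $\Re\tr(K_l\xi_ih\eta_i)=\Re(\eta_iK_l\xi_ih)$ for all $h\in\HH$, this gives \eqref{Eq:biorth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:real}]
The upper bound is in \eqref{Eq:count}. For the lower bound, we turn each index $i$ of Lemma~\ref{Lem:biorth} into a long chain of integrators, and then decouple the chains with a few extra inputs and outputs.

\noindent\emph{Step 1: Matching the diagonal.}
Let $\ell$ be a large even integer, and put $L=\ell^2$, $M=L^r$, and $\nu=M^2$. Write the integers in $[0,\nu)$ with $2r$ digits in base $L$. Choose distinct sets $I_1,\dots,I_r$, each of $r$ digit positions. Let $U_i$ consist of the integers whose digits vanish outside $I_i$, and $V_i$ of those whose digits vanish on $I_i$. Then $|U_i|=|V_i|=M$ and $U_i+V_i=\{0,\dots,\nu-1\}$.

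Let $u_i$ be the row of monomials $\lambda^a$, $a\in U_i$, and let $v_i$ be the column of monomials $\lambda^a$, $a\in V_i$. Put
\[
b_i=\eta_i\otimes u_i,\qquad c_i=\xi_i\otimes v_i .
\]
This uses $sM$ inputs and $sM$ outputs, and $\deg b_i+\deg c_i=\nu-1$.

Given $e_1,\dots,e_r\in\RR[\lambda]_{<\nu}$, choose real matrices $X_l$ with $u_lX_lv_l=e_l$, and set $K=\sum_lK_l\otimes X_l$. Since real entries commute with quaternions,
\[
(bKc)_{ij}=\sum_l(\eta_iK_l\xi_j)\,(u_iX_lv_j).
\]
By \eqref{Eq:biorth}, the $i$th diagonal entry is $e_i$. The entry $(i,j)$ contains only exponents in $U_i+V_j$.

\noindent\emph{Step 2: Cancelling the other entries.}
Let $\mathcal Q$ be the set of digits that are less than $\ell$, at least $L-\ell$, or divisible by $\ell$. Then $|\mathcal Q|\le3\ell$. Adding a low digit to a multiple of $\ell$ gives every integer in $[0,L-1]$. Adding a high digit to a multiple of $\ell$ gives every integer in $[L-\ell,2L-\ell-1]$. Adding two high digits gives every integer in $[2L-2\ell,2L-2]$. So $\mathcal Q+\mathcal Q=\{0,\dots,2L-2\}$.

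For $i\ne j$, pick a position in $I_i\setminus I_j$. The digit in this position is free in both $U_i$ and $V_j$. Let $U_{ij}\subset U_i$ and $V_{ij}\subset V_j$ be the subsets in which this digit lies in $\mathcal Q$. Then
\[
U_{ij}+V_{ij}=U_i+V_j,\qquad|U_{ij}|,\,|V_{ij}|\le3M/\ell .
\]
For each $a\in U_{ij}$, append to $b$ a column with $\lambda^a$ in row $i$ and zeros elsewhere. For each $a\in V_{ij}$, append to $c$ a row with $\lambda^a$ in column $j$ and zeros elsewhere. No $\deg b_i$ or $\deg c_j$ increases.

The gains between these new inputs and outputs affect only the entry $(i,j)$ of $bKc$. They can add to it any quaternionic polynomial with exponents in $U_i+V_j$, so they can cancel it. Do this for all $i\ne j$, and set the remaining new gains to zero. We obtain an $\RR$-design of type $(m_1,m_1,r,\nu)$ with
\[
m_1\le(s+3r^2/\ell)M,\qquad\frac{r\nu}{m_1^2}\ge\frac{r}{(s+3r^2/\ell)^2}.
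\]
Taking $\delta$ small and then $\ell$ large makes the last ratio exceed $4-\varepsilon/2$.

\noindent\emph{Step 3: All large sizes.}
Since $\nu$ is even, Lemmas~\ref{Lem:plant} and~\ref{Lem:product} give
\[
N_\RR(m,p)\ge\lfloor m/m_1\rfloor\lfloor p/m_1\rfloor\,r\nu .
\]
This is at least $(4-\varepsilon)mp$ when $m$ and $p$ are both large enough.
\end{proof}

\begin{Rem}
For $\varepsilon<2$, these plants have order greater than $2mp$. They accept every real target, but by \eqref{Eq:count} almost no complex one. The value of $m_0$ given by the proof is very large, and no useful rate of convergence is claimed.
\end{Rem}

\section{Conclusion}

Quaternionic coefficient matching extends well beyond one pole per gain on suitably structured plants. For arbitrary right spectra and bounded gains, the largest order is $2mp-\max(m,p)$, up to $O(\min(m,p))$. For real target polynomials it is asymptotic to $4mp$ as both $m$ and $p$ grow.

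Three questions remain open here: the exact value of $N(m,p)$, whether Theorem~\ref{Th:upper} holds without bounded gains, and the growth of $N_\RR(m,p)$ for fixed $p\ge2$.

\end{document}
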